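\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{The Attractive Basin of the S-Stress Function via Walk Counting: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Li and Sun on Euclidean Distance Matrix Completion (EDMC): when the distances of an incoherent point set are sampled by the Bernoulli rule, the s-stress function is restricted strongly convex and restricted smooth near the ground truth. Both properties follow from one sampling lemma, which is proved by counting sequences of node pairs and applying Markov's inequality. No tangent space projector, matrix concentration inequality or spectral theorem on random graphs is used. The conclusion is stronger than the original. For $n$ points in $\mathbb{R}^d$ with coherence $\mu$, the order of the sampling rate drops from $(\mu d)^3\log n/n$ to $(\mu d)^2\log n/n$ for convexity, and from $(\mu d)^2\log n/n$ to $\log n/n$ for smoothness. The Frobenius norm constraint on the basin is removed.
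\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper concerns the recovery of sensor positions from some of their pairwise distances. A common approach is to run a first-order method on the s-stress, the least squares misfit of the observed squared distances. This function is not convex, so one wants a region around the true positions in which its gradient is a reliable guide. Li and Sun \cite[Thm. III.2]{LiSun} established such a region for randomly observed distances. We prove their theorem from first principles.

\subsection{Mathematical Setup}
Let the rows of $\Y^\star\in\mathbb{R}^{n\times d}$, $n\geq2$, be the true positions. We assume that $\Y^\star$ has rank $d$ and is centered, i.e., $\Y^{\star T}\one=\mb{0}$. Write $\Y^\star\Y^{\star T}=\mb{U}\boldsymbol{\Sigma}\mb{U}^T$, where $\mb{U}\in\mathbb{R}^{n\times d}$ has orthonormal columns and $\boldsymbol{\Sigma}$ is diagonal with entries $\sigma_1^\star\geq\dots\geq\sigma_d^\star>0$. The incoherence assumption is
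\begin{equation}\label{eq:inc}
\|\mb{U}\|_{2,\infty}^2\leq\mu d/n.
\end{equation}
It implies $\mu\geq1$ and $\|\Y^\star\|_{2,\infty}^2\leq\mu d\sigma_1^\star/n$.

Under the Bernoulli rule the sample set is $\Omega=\{(i,j):\delta_{ij}=1\}$, where the $\delta_{ij}$ are independent $0/1$ variables of mean $p$. The s-stress of a configuration $\Y\in\mathbb{R}^{n\times d}$ with rows $\mb{y}_i$ is
\begin{equation}\label{eq:stress}
f(\Y)=\frac12\sum_{(i,j)\in\Omega}\big(\|\mb{y}_i-\mb{y}_j\|^2-\|\mb{y}_i^\star-\mb{y}_j^\star\|^2\big)^2.
\end{equation}
We also allow the symmetric version of the rule, in which only pairs $i<j$ are drawn and $\delta_{ji}=\delta_{ij}$.

\subsection{Related Work}
The proof in \cite[App. B]{LiSun} adapts the analysis of non-convex matrix completion by Sun and Luo \cite{SunLuo} and Zheng and Lafferty \cite{ZL}. It rests on three probabilistic estimates: (i) a distortion bound on the tangent space of the fixed-rank manifold, obtained from the matrix Bernstein inequality and a variance calculation; (ii) a bound on the quartic term, which uses the random graph lemma \cite[Lemma 7.1]{KMO}; (iii) a bound on mixed terms, obtained from the node degrees. It also quotes the spectrum of the distance operator from Lichtenberg and Tasissa \cite{LT}. Criscitiello et al. \cite[Sec. 3.3]{CMRB} later derived that spectrum directly.

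The shortest earlier route that we know is indicated by Li and Sun themselves. They note that (iii) can stand in for (ii), and that (i) can be replaced by a one-sided estimate of Tasissa and Lai \cite{TL}, which needs fewer samples. That route still relies on the matrix Chernoff inequality, the tangent space projector and its coherence bound, the spectrum of the distance operator, and a separate Chernoff bound for the degrees.

Later work on random samples treats other algorithms and preconditioned sampling operators \cite{SCT,GTK,APGD}. The recent landscape theorems \cite{CMRB,Cri,YZ} assume that all distances are known. Closest to our argument is the work of Smith, Cai and Tasissa \cite{SCT}. They observed that the projected measurement matrices of disjoint node pairs are orthogonal, and used this for an eigenvalue bound within a matrix Bernstein argument.

Our counting technique is classical. High trace moments were used to bound a norm by F\"uredi and Koml\'os \cite{FK}. Bryc, Dembo and Jiang \cite{BDJ} expanded traces over overlapping pairs to study random Laplacians.

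\subsection{Major Contributions}
Our contributions are the following.
\begin{itemize}
\item We show that orthogonality of disjoint pairs is, by itself, enough for all the probability in the theorem. A crude count turns it into Lemma \ref{lem:sample}, which replaces (i)--(iii) and the concentration theorems behind them. The rest is a few lines of algebra with differences of rows. The proof invokes no result from the literature.
\item The same proof lowers both sampling rates of \cite[Thm. III.2]{LiSun} and enlarges the basin.
\end{itemize}

\emph{Organization:} Section \ref{sec:back} computes the gradient and aligns the point sets. Section \ref{sec:main} states the theorem and Section \ref{sec:concl} concludes. The proof is in Appendix \ref{app:proof}.

\emph{Notation:} $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{2,\infty}$ is the largest norm of a row. Matrices carry the inner product $\langle\mb{A},\mb{B}\rangle=\tr(\mb{A}^T\mb{B})$. The indices $\alpha,\gamma$ range over the pairs $(i,j)$ with $1\leq i<j\leq n$. For $\alpha=(i,j)$ we put $\z_\alpha=\mb{e}_i-\mb{e}_j$, and $\mb{A}_\alpha=\mb{A}^T\z_\alpha$ is the difference of rows $i$ and $j$ of $\mb{A}$. Logarithms are natural.

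\section{Background}\label{sec:back}
\subsection{The Gradient as a Sum over Pairs}
For $\alpha=(i,j)$ let $w_\alpha=(\delta_{ij}+\delta_{ji})/2$. Under either version of the Bernoulli rule,
\begin{equation}\label{eq:w}
\text{the $w_\alpha$ are independent},\quad 0\leq w_\alpha\leq1,\quad \E w_\alpha=p.
\end{equation}
Nothing else about $\Omega$ will be used. In this notation $f(\Y)=\sum_\alpha w_\alpha(\|\Y_\alpha\|^2-\|\Y^\star_\alpha\|^2)^2$, so for every $\Z\in\mathbb{R}^{n\times d}$,
\begin{equation}\label{eq:grad0}
\langle\nabla f(\Y),\Z\rangle=4\sum_\alpha w_\alpha\big(\|\Y_\alpha\|^2-\|\Y^\star_\alpha\|^2\big)\langle\Y_\alpha,\Z_\alpha\rangle.
\end{equation}

\subsection{Procrustes Alignment}
Rigid motions leave $f$ unchanged. As in \cite{LiSun}, we remove translations by considering only centered $\Y$. To remove rotations and reflections, let $\boldsymbol{\psi}^\star$ be any minimizer of $\|\Y-\Y^\star\boldsymbol{\psi}\|_F$ over orthogonal $\boldsymbol{\psi}$, and set
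\begin{equation*}
\X=\Y^\star\boldsymbol{\psi}^\star,\qquad\Delta=\Y-\X.
\end{equation*}
Both matrices are centered. For skew-symmetric $\mb{K}$, the function $t\mapsto\|\Y-\X e^{t\mb{K}}\|_F^2$ is minimal at $t=0$, where its derivative is $-2\langle\X^T\Delta,\mb{K}\rangle$. This gives the standard fact that
\begin{equation}\label{eq:sym}
\X^T\Delta\ \text{is symmetric}.
\end{equation}
Since $\|\X_\alpha\|=\|\Y^\star_\alpha\|$, formula \eqref{eq:grad0} becomes
\begin{equation}\label{eq:grad}
\langle\nabla f(\Y),\Z\rangle=4\sum_\alpha w_\alpha\langle\X_\alpha+\Y_\alpha,\Delta_\alpha\rangle\langle\Y_\alpha,\Z_\alpha\rangle.
\end{equation}

\section{The Attractive Basin Under Bernoulli Sampling}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $\Y^\star$ be centered, have rank $d$ and satisfy \eqref{eq:inc}. Let $\beta\geq1$ and $C=100\cdot32^2$.
\begin{itemize}
\item[(1)] If $p\geq C\beta(\mu d)^2\log n/n$, then with probability at least $1-2n^{-\beta}$, every centered $\Y$ with $\|\Delta\|_{2,\infty}^2\leq\sigma_d^\star/(80n)$ satisfies
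\begin{equation*}
\langle\nabla f(\Y),\Delta\rangle\geq\tfrac52\,p\,\sigma_d^\star\|\Delta\|_F^2.
\end{equation*}
\item[(2)] If $p\geq400\beta\log n/n$, then with probability at least $1-n^{-\beta}$, every centered $\Y$ with $\|\Delta\|_{2,\infty}^2\leq\mu d\sigma_1^\star/n$ satisfies
\begin{equation*}
\|\nabla f(\Y)\|_F\leq192\,p\,\mu d\,\sigma_1^\star\|\Delta\|_F.
\end{equation*}
\end{itemize}
\end{theorem}
\begin{proof}
Part (1) is proved in Appendix \ref{app:convex} and part (2) in Appendix \ref{app:smooth}.
\end{proof}

Theorem \ref{thm:main} contains \cite[Thm. III.2]{LiSun}. With the constants fixed in \cite[App. B]{LiSun} and $\kappa=\sigma_1^\star/\sigma_d^\star$, the basin there is
\begin{equation*}
\mathcal{B}=\Big\{\Delta:\ \|\Delta\|_F^2\leq\frac{\sigma_d^\star}{120},\ \|\Delta\|_{2,\infty}^2\leq\frac{\sigma_1^\star}{80\kappa n}\Big\},
\end{equation*}
which lies in both of our regions.

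The first part of that theorem requires $p\geq C_T\beta(\mu d)^3\log n/n$ for a large enough absolute constant $C_T$. It gives the constant $23/10$ and allows a failure probability above $n^{1-\beta}$. It follows from (1) with $C_T=C$, because $\mu d\geq1$, $5/2>23/10$ and $2n^{-\beta}\leq n^{1-\beta}$.

The second part requires $p\geq C_D(\mu d)^2\log n/n$. It gives the gradient bound with an unspecified constant $C_P$ and allows a failure probability above $4n^{-8}$. It follows from (2) with $\beta=8$, $C_D=3200$ and $C_P=192$.

\section{Conclusion and Discussion}\label{sec:concl}
The attractive basin of the s-stress survives random sampling because each measurement interacts with fewer than $2n$ others, and a direct count makes this quantitative. Two questions raised in \cite{LiSun} lie outside our argument.
\begin{itemize}
\item \textbf{Trajectories}: Theorem \ref{thm:main} describes the gradient inside the basin. It does not show that gradient descent enters the basin or stays there.
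\item \textbf{Distance-dependent sampling}: If only short distances are observed, then \eqref{eq:w} fails and the count does not apply.
\end{itemize}

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:proof}
The following lemma is the only probabilistic step. It is proved in Appendix \ref{app:lemma}.

\begin{lemma}\label{lem:sample}
Let $\mb{v}_\alpha$ be fixed vectors in a Euclidean space with $\|\mb{v}_\alpha\|^2\leq R$. Suppose that $\langle\mb{v}_\alpha,\mb{v}_\gamma\rangle=0$ whenever $\alpha$ and $\gamma$ share no node. Let $0<\epsilon\leq1$, $\beta\geq1$ and $p\geq100\beta\log n/(\epsilon^2n)$. Then with probability at least $1-n^{-\beta}$,
\begin{equation*}
\Big|\sum_\alpha(w_\alpha-p)\langle\mb{v}_\alpha,\mb{x}\rangle^2\Big|\leq\epsilon npR\,\|\mb{x}\|^2\quad\text{for all }\mb{x}.
\end{equation*}
\end{lemma}

We apply it twice. First take $\mb{v}_\alpha=\z_\alpha$, $R=2$ and $\epsilon=1/2$, and let $\mb{x}$ run over the columns of a matrix $\Z$. Since $\sum_\alpha\z_\alpha\z_\alpha^T=n\mb{I}-\one\one^T\preceq n\mb{I}$, we obtain
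\begin{equation}\label{eq:lap}
\sum_\alpha w_\alpha\|\Z_\alpha\|^2\leq2np\|\Z\|_F^2\quad\text{for all }\Z\in\mathbb{R}^{n\times d}.
\end{equation}

Next let $\mb{P}=\mb{U}\mb{U}^T$ and take $\mb{v}_\alpha=\z_\alpha\z_\alpha^T\mb{P}\in\mathbb{R}^{n\times n}$. Then $\langle\mb{v}_\alpha,\mb{v}_\gamma\rangle=\langle\z_\alpha,\z_\gamma\rangle\langle\mb{U}_\alpha,\mb{U}_\gamma\rangle$ vanishes for disjoint pairs, and \eqref{eq:inc} allows $R=8\mu d/n$. With $\epsilon=1/(32\mu d)$ we obtain, for all $\M\in\mathbb{R}^{n\times n}$,
\begin{equation}\label{eq:dev}
\Big|\sum_\alpha(w_\alpha-p)(\z_\alpha^T\M\mb{P}\z_\alpha)^2\Big|\leq\frac p4\|\M\|_F^2.
\end{equation}

Under the hypothesis of part (2), \eqref{eq:lap} holds with probability at least $1-n^{-\beta}$. Under that of part (1), \eqref{eq:lap} and \eqref{eq:dev} hold together with probability at least $1-2n^{-\beta}$. Neither event depends on $\Y$, and the next two subsections are deterministic.

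\subsection{Restricted Strong Convexity}\label{app:convex}
Assume \eqref{eq:lap} and \eqref{eq:dev}. Put $a_\alpha=\langle\X_\alpha,\Delta_\alpha\rangle$ and $b_\alpha=\|\Delta_\alpha\|^2$. As in \cite{ZL,LiSun}, we complete a square:
\begin{equation*}
4(2a+b)(a+b)=4a^2-5b^2+(2a+3b)^2.
\end{equation*}
Thus \eqref{eq:grad} with $\Z=\Delta$ gives
\begin{equation}\label{eq:split}
\langle\nabla f(\Y),\Delta\rangle\geq4\sum_\alpha w_\alpha a_\alpha^2-5\sum_\alpha w_\alpha b_\alpha^2.
\end{equation}

To bound the first sum, let $\M=\Delta\X^T$. Then $\M\mb{P}=\M$, and for $\alpha=(i,j)$,
\begin{equation*}
a_\alpha=\z_\alpha^T\M\z_\alpha=(M_{ii}+M_{jj})-(M_{ij}+M_{ji}).
\end{equation*}
Because $\X$ and $\Delta$ are centered, all rows and columns of $\M$ sum to zero. Hence $\M+\M^T$ is orthogonal to the matrix $\mb{N}$ with entries $N_{ij}=M_{ii}+M_{jj}$, and
\begin{align}
\sum_\alpha a_\alpha^2&=\tfrac12\|\mb{N}-(\M+\M^T)\|_F^2\geq\tfrac12\|\M+\M^T\|_F^2\nonumber\\
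&=\|\M\|_F^2+\tr\big((\X^T\Delta)^2\big)\geq\|\M\|_F^2,\label{eq:full}
\end{align}
where the last step uses \eqref{eq:sym}. By \eqref{eq:dev}, \eqref{eq:full} and $\X^T\X\succeq\sigma_d^\star\mb{I}$,
\begin{equation}\label{eq:a}
\sum_\alpha w_\alpha a_\alpha^2\geq\tfrac34p\|\M\|_F^2\geq\tfrac34p\,\sigma_d^\star\|\Delta\|_F^2.
\end{equation}

For the second sum, $b_\alpha\leq4\|\Delta\|_{2,\infty}^2\leq\sigma_d^\star/(20n)$, so \eqref{eq:lap} yields
\begin{equation}\label{eq:b}
\sum_\alpha w_\alpha b_\alpha^2\leq\frac{\sigma_d^\star}{20n}\sum_\alpha w_\alpha\|\Delta_\alpha\|^2\leq\tfrac1{10}p\,\sigma_d^\star\|\Delta\|_F^2.
\end{equation}
Inserting \eqref{eq:a} and \eqref{eq:b} in \eqref{eq:split} proves part (1), since $3-\frac12=\frac52$. \qed

\subsection{Restricted Smoothness}\label{app:smooth}
Assume \eqref{eq:lap} and let $\rho^2=\mu d\sigma_1^\star/n$. The rows of $\X$ and $\Delta$ have norm at most $\rho$, so $\|\Y_\alpha\|\leq4\rho$ and $\|\X_\alpha+\Y_\alpha\|\leq6\rho$. By \eqref{eq:grad}, the Cauchy--Schwarz inequality and \eqref{eq:lap},
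\begin{align*}
\langle\nabla f(\Y),\Z\rangle&\leq96\rho^2\sum_\alpha w_\alpha\|\Delta_\alpha\|\,\|\Z_\alpha\|\\
&\leq192\rho^2np\,\|\Delta\|_F\|\Z\|_F.
\end{align*}
Taking the supremum over $\|\Z\|_F=1$ proves part (2). \qed

\subsection{Proof of Lemma \ref{lem:sample}}\label{app:lemma}
By scaling, assume $R=1$. Put $\xi_\alpha=w_\alpha-p$ and $\mb{S}=\sum_\alpha\xi_\alpha\mb{v}_\alpha\mb{v}_\alpha^T$. We must bound the probability that $\|\mb{S}\|>\epsilon np$. Let $k=\lceil2\beta\log n\rceil$, so that $k\leq4\beta\log n\leq\epsilon^2np/25$. With $\alpha_{2k+1}=\alpha_1$,
\begin{equation*}
\E\tr\mb{S}^{2k}=\sum_{\alpha_1,\dots,\alpha_{2k}}\E[\xi_{\alpha_1}\cdots\xi_{\alpha_{2k}}]\prod_{t=1}^{2k}\langle\mb{v}_{\alpha_t},\mb{v}_{\alpha_{t+1}}\rangle.
\end{equation*}

A term vanishes unless consecutive pairs share a node. Since the $\xi_\alpha$ are independent with mean zero, it also vanishes if some pair occurs exactly once. A nonzero term therefore contains $m\leq k$ distinct pairs. Its absolute value is at most $p^m$, because $\E|\xi_\alpha|^r\leq\E\xi_\alpha^2\leq p$ for $r\geq2$ by \eqref{eq:w}.

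To count these terms, fix the set of positions at which a pair occurs for the first time. There are at most $4^k$ such sets. Given one of size $m$, read the sequence from left to right:
\begin{itemize}
\item the first pair has $\binom n2\leq n\cdot2n$ choices;
\item each of the other $m-1$ new pairs shares a node with its predecessor, so it has at most $2n$ choices;
\item each of the remaining $2k-m$ positions repeats an earlier pair, so it has at most $k$ choices.
\end{itemize}
Since $k\leq2np$, this gives
\begin{equation*}
\E\tr\mb{S}^{2k}\leq4^k\max_{m\leq k}\,n(2np)^mk^{2k-m}=n(8npk)^k.
\end{equation*}
Finally, $\|\mb{S}\|^{2k}\leq\tr\mb{S}^{2k}$ because $\mb{S}$ is symmetric. By Markov's inequality and $8/25<1/e$,
\begin{equation*}
\mathbb{P}(\|\mb{S}\|>\epsilon np)\leq n\Big(\frac{8k}{\epsilon^2np}\Big)^k\leq ne^{-k}\leq n^{1-2\beta}\leq n^{-\beta}.
\end{equation*}
This proves the lemma and completes the proof of Theorem \ref{thm:main}. \qed

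\subsection{Discussions and Remarks}
Neither remark below is needed for the theorem.

\emph{Remark on \eqref{eq:b}:} The estimate used there is
\begin{equation*}
\sum_\alpha w_\alpha\|\Delta_\alpha\|^4\leq8np\|\Delta\|_{2,\infty}^2\|\Delta\|_F^2.
\end{equation*}
Its order is sharp, which explains why the random graph lemma can be omitted without loss. For $p=1$ and $\Delta=(\mb{e}_1-\mb{e}_2)\mb{u}^T$ with $\|\mb{u}\|=1$, the left side equals $2n+12$, while $\|\Delta\|_{2,\infty}=1$ and $\|\Delta\|_F^2=2$. So in a bound valid for all $\Delta$, the factor $n$ cannot be lowered to $\sqrt n$, even if a multiple of $\|\Delta\|_F^4$ is added. This possibility was raised in \cite[App. B-D]{LiSun}.

\emph{Remark on \eqref{eq:a}:} At the price of quoting a matrix concentration theorem, the rate in part (1) can be made linear in $\mu d$. This is the improvement that \cite{LiSun} draws from \cite{TL}.

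The matrix Chernoff inequality \cite[Thm. 1.1, Rem. 5.3]{Tropp} concerns a sum $\mb{T}$ of independent positive semidefinite $N\times N$ matrices, each of norm at most $R$. If $\E\mb{T}\succeq\lambda\mb{I}$ with $\lambda>0$, and $0\leq t\leq1$, then
\begin{equation*}
\mathbb{P}\big(\lambda_{\min}(\mb{T})\leq t\lambda\big)\leq Ne^{-(1-t)^2\lambda/(2R)}.
\end{equation*}
Apply it to the quadratic form $\sum_\alpha w_\alpha(\z_\alpha^T\M\mb{P}\z_\alpha)^2$ on the fixed space
\begin{equation*}
\{\M=\mb{A}\Y^{\star T}:\ \mb{A}^T\one=\mb{0},\ \Y^{\star T}\mb{A}\text{ symmetric}\}.
\end{equation*}
This space contains every $\Delta\X^T$, as one sees by taking $\mb{A}=\Delta\boldsymbol{\psi}^{\star T}$. The computation \eqref{eq:full} holds on all of it, so we may take $\lambda=p$, $R=8\mu d/n$, $N\leq n^2$ and $t=3/4$. Then \eqref{eq:a} fails with probability at most $n^2e^{-np/(256\mu d)}$. Together with \eqref{eq:lap}, this gives part (1) whenever $p\geq768\beta\mu d\log n/n$.

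\end{document}
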